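# Two-Direction Derivative Gaussian Processes with Guaranteed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process (GP) prediction exactly on the values and gradients at $m$ inputs in $d$ dimensions can be done in $O(dm^2+m^6)$ time. The LITE method of Seung and Katzfuss lowers this to $O(dm^2+m^3)$ by keeping two directions per gradient. Their main theorem gives an identity for the resulting KL error, but no guarantee that the error is small. We show that two directions per gradient can deliver any prescribed error $\varepsilon$, on every conditioning set, at nearly the same cost. Our directions are never worse than LITE's and come with a certificate. They take $O(dm^2+m^3\sqrt\chi\log(m\chi/\varepsilon))$ expected time and the same order of memory as LITE. The factor $\chi$ is at most one plus the signal-to-noise ratio of a gradient coordinate, whatever $m$, $d$ and the geometry. Without noise, it is polylogarithmic in $m$ for Matérn kernels on separated inputs and bounded on high-dimensional random designs. We also bound LITE's own error a priori. It is $O(m\delta^2)$ within distance $\delta$ of compound symmetry. In the worst case it is $\frac12\log m-O(1)$, within a constant of the largest error that discarding all gradients can cause.

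## 1 Introduction

Observed gradients sharpen GP predictions (Solak et al., 2002), but each one adds $d$ rows to the covariance matrix. A Vecchia approximation (Vecchia, 1988; Katzfuss and Guinness, 2021) limits each target to $m$ conditioning inputs, which still leaves $md$ gradient coordinates. TERA (Seung and Katzfuss, 2026a) compresses these to $m^2$ without loss and then pays $O(m^6)$ for a factorization. LITE (Seung and Katzfuss, 2026b) keeps $2m$ of them and pays $O(m^3)$.

The main theorem on LITE writes its expected KL divergence from the full-gradient posterior as

$$
\mathcal E_L=\frac12\log\Big(1+\frac{\nu^y\nu^\perp}{1-\nu^\perp}\Big), \tag{1}
$$

where $\nu^y$ and $\nu^\perp$ are variance ratios. The error vanishes for compound-symmetric conditioning sets. For other sets, $\nu^\perp$ depends on the omitted derivatives, so (1) does not say how large the error is. The suggested way to find out is to run the exact method, and the construction has no means of reducing an error that proves too large.

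In this paper, we keep the two-direction budget and replace (1) by a guarantee. We refine the directions one gradient at a time. After $T$ sweeps, each costing $O(m^3)$, the error $\mathcal E_T$ satisfies

$$
\mathbb E\,\mathcal E_T\le\frac12\log\Big(1+2e^{-T/\sqrt\chi}\,\frac{\nu^y\nu^\perp}{1-\nu^\perp}\Big)\le m\chi\,e^{-T/\sqrt\chi}. \tag{2}
$$

The rate depends on the variance of a single gradient, rather than on the largest eigenvalue of the gradient covariance, which can grow linearly in $m$. For example, suppose the gradient noise variance is one tenth of the prior gradient variance. Then $\chi=11$, and every eight sweeps divide the last bound in (2) by more than ten, for all $m$, $d$ and input locations.

We make the following contributions.

- We construct two directions per gradient with certified error at most $\varepsilon$ for an arbitrary conditioning set (Theorem 1). The cost is nearly cubic under gradient noise and in two noise-free regimes (Proposition 1). The same computation evaluates (1) to within $\varepsilon$.
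- We prove that LITE's error is $O(m\delta^2)$ near compound symmetry, with a constant free of $m$ and $d$ (Theorem 2). On $n$ uniform inputs this gives $O(m\log n/d)$ for every rule of neighbor selection (Corollary 1).
- We prove that LITE's worst-case error at fixed gradient noise is $\frac12\log m+O(1)$ (Theorem 3). A uniform guarantee therefore requires different directions.
- When both kinds of observation are noisy, we reduce a sweep to matrix products. This lowers the exponent from $3$ to the matrix multiplication exponent (Proposition 2).

## 2 Related Work

The closest work is that of Seung and Katzfuss (2026a,b). We use their model, their error criterion and TERA's restriction to the span of the input differences. LITE supplies our starting point. They observed numerically that LITE's error decreases with $d$, and Corollary 1 proves a rate for noisy observations. Global approximations by interpolation (Eriksson et al., 2018) or inducing directional derivatives (Padidar et al., 2021) do not aim at a given local conditional.

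De Roos et al. (2021) and Ament and Gomes (2022) apply each block of a gradient covariance matrix in $O(d)$ time and use this in iterative solvers. Combining their products with TERA's reduction and the standard bound for conjugate gradients (CG) gives a cost of order $m^{3.5}$ in our setting. Theorem 1 removes the excess factor $\sqrt m$.

Our update is the accelerated coordinate descent of Nesterov (2012), in a form close to those of Lee and Sidford (2013) and Allen-Zhu et al. (2016). Lee and Sidford showed that this method can beat CG on positive definite systems. Its convergence analysis is known, and we include it only for completeness. Block methods have been applied to function-only kernel systems by Tu et al. (2016), Wu et al. (2024) and Rathore et al. (2025). Here the blocks are whole gradients, conditioned on the function values. A block row then has up to $m^3$ entries but can be applied in $O(m^2)$ time.

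Conditioning on linear statistics produced by a solver is the idea behind computation-aware GPs (Wenger et al., 2022). Residual bounds like our certificate appear in Artemev et al. (2021). Our noise-free eigenvalue bounds combine three familiar devices: Gaussian scale mixtures (Narcowich and Ward, 1991), Gershgorin estimates for gradient kernels (Marchildon and Zingg, 2023), and the near-diagonality of high-degree kernel terms in high dimensions (El Karoui, 2010).

## 3 Preliminaries

### 3.1 Derivative Gaussian Processes

We work in coordinates scaled by the lengthscales and subtract the prior mean. Thus $f$ is a centered GP on $\mathbb R^d$ with a twice continuously differentiable kernel $\kappa(\|\mathbf x-\mathbf x'\|^2)$. We observe

$$
y_j=f(\mathbf x_j)+\epsilon_j^y,\qquad \mathbf g_j=\nabla f(\mathbf x_j)+\boldsymbol\epsilon_j^g,
$$

with independent Gaussian noise of covariance $\sigma_y^2$ and $\sigma_g^2\mathbf I$. Put $r_{jk}=\|\mathbf x_j-\mathbf x_k\|^2$, $\eta=-2\kappa'$ and $\eta_{jk}=\eta(r_{jk})$. Then

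$$
\begin{aligned}
\operatorname{Cov}(\mathbf g_j,y_k)&=\eta_{jk}(\mathbf x_k-\mathbf x_j),\\
\mathbf G_{jk}:=\operatorname{Cov}(\mathbf g_j,\mathbf g_k)&=(\eta_{jk}+\sigma_g^2 1\{j=k\})\mathbf I-4\kappa''(r_{jk})(\mathbf x_j-\mathbf x_k)(\mathbf x_j-\mathbf x_k)^\top,
\end{aligned} \tag{3}
$$

where the last term is zero if $\mathbf x_j=\mathbf x_k$. In particular, $\mathbf G_{jj}=L\mathbf I$ with $L=\eta(0)+\sigma_g^2$.

Some results assume a *mixture kernel*, meaning

$$
\kappa(r)=\int_{(0,\infty)}e^{-tr/2}\,\mu(dt),\qquad 0<\int(1+t)\,\mu(dt)<\infty,
$$

for a positive measure $\mu$. Examples are the squared exponential kernel, the rational quadratic kernel, and Matérn kernels of smoothness $\nu>1$.

### 3.2 Conditioning Sets and Reduced Posteriors

Label the target $0$ and the conditioning set $c=\{1,\dots,m\}$. As in the LITE analysis, we assume that $(y_0,\mathbf y_c,\mathbf g_c)$ has a positive definite covariance. Write

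$$
V^y=\operatorname{Var}(y_0\mid\mathbf y_c),\qquad V^F=\operatorname{Var}(y_0\mid\mathbf y_c,\mathbf g_c).
$$

A *reduction* is a family $S=(S_1,\dots,S_m)$ of subspaces of $\mathbb R^d$, chosen independently of the observed values. It retains $\mathbf y_c$ and the projection of each $\mathbf g_j$ onto $S_j$. Let $V(S)$ be the resulting posterior variance. The full and reduced posterior means have expected squared difference $V(S)-V^F$. Hence the expected KL divergence from the full posterior to the reduced one is

$$
\mathcal E(S)=\frac12\log\frac{V(S)}{V^F}.
$$

### 3.3 The LITE Reduction

Let $\mathbf K=\operatorname{Var}(\mathbf y_c)$, $\mathbf B_j=\operatorname{Cov}(\mathbf g_j,\mathbf y_c)$ and $\mathbf w=\mathbf K^{-1}\operatorname{Cov}(\mathbf y_c,y_0)$. LITE takes $S_j$ to be the span of

$$
\mathbf u_j=\eta_{j0}(\mathbf x_0-\mathbf x_j),\qquad \mathbf v_j=\mathbf B_j\mathbf w .
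$$

These satisfy $\mathbf u_j-\mathbf v_j=\operatorname{Cov}(\mathbf g_j,y_0\mid\mathbf y_c)$. Denote LITE's posterior variance by $V^L$ and its error by $\mathcal E_L$.

In (1), $\nu^y=1-V^L/V^y$. The ratio $\nu^\perp$ concerns the variance of LITE's posterior mean given $(\mathbf y_c,y_0)$. It is the share of that variance explained by the omitted derivatives together with the retained components uncorrelated with the mean. We use (1), which is Theorem 1 of Seung and Katzfuss (2026b), only to write $V^L/V^F-1$ as $\nu^y\nu^\perp/(1-\nu^\perp)$. This expression is read as zero when $\nu^y=0$.

## 4 Methods

### 4.1 Refining Two Directions per Gradient

Define $\mathbf A=\operatorname{Var}(\mathbf g_c\mid\mathbf y_c)$ and $\mathbf b=\operatorname{Cov}(\mathbf g_c,y_0\mid\mathbf y_c)$. For $\mathbf h=(\mathbf h_1,\dots,\mathbf h_m)\in\mathbb R^{md}$, let

$$
Q(\mathbf h)=\operatorname{Var}(y_0-\mathbf h^\top\mathbf g_c\mid\mathbf y_c)=V^y-2\mathbf b^\top\mathbf h+\mathbf h^\top\mathbf A\mathbf h .
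$$

Gaussian conditioning is linear least squares, so

$$
V(S)=\min\{Q(\mathbf h):\mathbf h_j\in S_j\text{ for all }j\}. \tag{4}
$$

The blocks of $\mathbf h^*=\mathbf A^{-1}\mathbf b$ would give an exact reduction. The task is to approach them at LITE's cost.

Let $\lambda>0$ be a known number such that

$$
\operatorname{Var}(\mathbf g_c\mid\mathbf y_c,y_0)\succeq\lambda\mathbf I,\qquad\text{and put }\chi=L/\lambda\ge1. \tag{5}
$$

A valid $\lambda$ always exists, and $\lambda=\sigma_g^2$ is valid whenever the gradients are noisy.

Let $\mathbf h^L$ be the minimizer in (4) for LITE, that is, the gradient weights in its posterior mean. Start from $\mathbf h=\mathbf z=\mathbf h^L$ and set $\theta=1/(m\sqrt\chi)$. One *step* draws $j$ uniformly from $c$ and computes

$$
\begin{aligned}
\mathbf s&=\frac{\mathbf h+\theta\mathbf z}{1+\theta}, & \boldsymbol\gamma&=(\mathbf A\mathbf s-\mathbf b)_j,\\
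\mathbf h&\leftarrow\mathbf s-\frac1L\mathbf E_j\boldsymbol\gamma, & \mathbf z&\leftarrow(1-\theta)\mathbf z+\theta\mathbf s-\frac{m\theta}{\lambda}\mathbf E_j\boldsymbol\gamma,
\end{aligned} \tag{6}
$$

where $\mathbf E_j$ places a vector in block $j$. A *sweep* consists of $m$ steps with independent draws. After $T$ sweeps we retain

$$
\boxed{S_j=\operatorname{span}\{\mathbf h_j^L,\mathbf h_j\}}
$$

and call the error $\mathcal E_T$. The first direction preserves LITE's predictor, and the second converges to the exact weights. Neither depends on the observed values, so the result is a proper Gaussian conditional distribution.

### 4.2 Guaranteed Approximation Error

Expectations and probabilities in the next theorem refer to the random indices in (6). Costs count exact arithmetic operations and kernel evaluations.

**Theorem 1 (Guaranteed posterior accuracy).** *For every conditioning set and every $\lambda$ satisfying (5), the following hold.*

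*(a) For every $T$, we have $\mathcal E_T\le\mathcal E_L$ surely, and (2) holds.*

*(b) Fix $\varepsilon\in(0,\frac12]$ and stop at the first $T\ge0$ for which*

$$
\|\mathbf b-\mathbf A\mathbf h\|^2\le\varepsilon\lambda\,Q(\mathbf h). \tag{7}
$$

*Then $\mathcal E_T\le\varepsilon$. Moreover, every reduction $S$, including LITE, satisfies*

$$
0\le\mathcal E(S)-\frac12\log\frac{V(S)}{Q(\mathbf h)}\le\varepsilon .
$$

*For each $p\in(0,1)$, with probability at least $1-p$,*

$$
T\le\Big\lceil\sqrt\chi\,\log\frac{2m^2\chi^2}{\varepsilon p}\Big\rceil .
$$

*(c) The directions, the tests (7) and the reduced posterior together take $O(dm^2+(T+1)m^3)$ time and $O(dm+m^2)$ memory.*

The proof is in Appendix A.1. Under the stopping rule, the accuracy guarantee holds on every run and only the time bound is probabilistic. The direction $\mathbf h_j^L$ is needed only for $\mathcal E_T\le\mathcal E_L$, so all other claims hold with one direction per gradient.

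Errors add over Vecchia factors. With accuracy $\varepsilon/n$ in each of $n$ factors, the expected conditional log-likelihood is within $\varepsilon$ of TERA's, and $n$ enters the per-factor cost only through the logarithm.

The theorem also extends to diagonal gradient noise that is not isotropic in the scaled coordinates, for which TERA need not be exact. In that case $L$ is $\eta(0)$ plus the largest noise variance, and a sweep costs $O(dm^2+m^3)$.

**The size of $\chi$.** Noise is one way to obtain (5). Kernel roughness and high dimension are two others.

**Proposition 1 (Bounds on $\chi$).** *Each statement below allows $\sigma_y=0$, and (b) and (c) also allow $\sigma_g=0$.*

*(a) If $\sigma_g>0$, one may take $\chi=1+\eta(0)/\sigma_g^2$.*

*(b) Suppose the kernel is Matérn with smoothness $\nu>1$, and $\mathbf x_0,\dots,\mathbf x_m$ are at mutual distance at least $q$. Then one may take*

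$$
\chi=2e\,\Gamma(\nu)\max\Big\{1,\Big(\frac{4\log(12m)}{\nu q^2}\Big)^{\nu-1}\Big\}.
$$

*(c) Fix a mixture kernel, $R\ge1$ and an integer $N\ge1$. There are $\delta_0,\lambda_0>0$, depending only on these, with the following property. Suppose that for some choice of origin and some $\delta\le\delta_0$,*

$$
R^{-1}\le\|\mathbf x_j\|^2\le R,\qquad |\mathbf x_j^\top\mathbf x_k|\le\delta\quad(0\le j\ne k\le m),\qquad m\le\delta^{-N}.
$$

*Then one may take $\lambda=\sigma_g^2+\lambda_0$.*

Under a maximin ordering, $q$ can be taken as the distance from the target to its nearest predecessor. For Matérn-$5/2$ with fixed $q$, part (b) gives $\sqrt\chi=O(\log^{3/4}m)$ in every dimension. Appendix A.2 contains the proof.

### 4.3 When the Original Directions Suffice

**Stability near compound symmetry.** Let $\mathbf H$ be the Gram matrix with entries $H_{jk}=(\mathbf x_j-\mathbf x_0)^\top(\mathbf x_k-\mathbf x_0)$. Compound symmetry means $\mathbf H=a\mathbf I+b\mathbf 1\mathbf 1^\top$. LITE's error is at most quadratic in the departure from this form.

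**Theorem 2 (A priori error of LITE).** *Fix a mixture kernel and $a,b,\sigma_y,\sigma_g>0$. There is a constant $C$, depending only on these, such that for all $m\ge2$, all $d$ and all $\delta\ge0$,*

$$
\max_{j,k}\big|H_{jk}-a1\{j=k\}-b\big|\le\delta\quad\Longrightarrow\quad\mathcal E_L\le Cm\delta^2 .
$$

Because the hypothesis is entrywise, it can hold for all conditioning sets of a design at once, including those selected by a nearest-neighbor rule.

**Corollary 1 (Random designs).** *Draw $n$ inputs independently and uniformly from $[0,1]^d$. Use a fixed mixture kernel with lengthscale $\ell\sqrt d$, and fix an integer $N\ge1$. With probability at least $1-p$, the following hold for all targets and all conditioning sets with $m\ge2$.*

*(a) If $\sigma_y,\sigma_g>0$, then $\mathcal E_L\le Cm\log(n/p)/d$.*

*(b) If $d\ge C\log(n/p)$ and $m\le(d/\log(n/p))^N$, then Theorem 1 applies with $\chi\le C$, with or without noise.*

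*The constant $C$ does not depend on $m$, $n$, $d$ or $p$.*

**The worst case.** Every reduction has error at most $\frac12\log(m\chi)$, even the one that discards all gradients (Lemma 1 in the appendix). LITE can reach this ceiling up to an additive constant.

**Theorem 3 (Worst-case error of LITE).** *Fix a mixture kernel, $\sigma_g>0$ and $d\ge3$. There is a constant $C$ such that, for every $m\ge3$, some distinct inputs $\mathbf x_0,\dots,\mathbf x_m$ and some $\sigma_y>0$ give*

$$
\mathcal E_L\ge\tfrac12\log m-C .
$$

In these examples $\chi=1+\eta(0)/\sigma_g^2$ is constant, so $O(\log(m/\varepsilon))$ expected sweeps bring the error below $\varepsilon$. The results of this subsection are proved in Appendices A.3 and A.4.

### 4.4 Computational Complexity

Table 1 compares the methods.

**Table 1.** Cost per target at fixed gradient noise $\sigma_g>0$. The CG row uses the standard bound for condition number $m\chi$. The last row gives expected time.

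| Method | Time | Memory | Worst-case error |
|---|---|---|---|
| TERA | $O(dm^2+m^6)$ | $O(dm^2+m^4)$ | $0$ |
| Structured CG | $O(dm^2+m^{3.5}\log(m/\varepsilon))$ | $O(dm+m^2)$ | $\le\varepsilon$ |
| LITE | $O(dm^2+m^3)$ | $O(dm+m^2)$ | $\frac12\log m+O(1)$ |
| Theorem 1 | $O(dm^2+m^3\log(m/\varepsilon))$ | $O(dm+m^2)$ | $\le\varepsilon$ |

Although the steps in (6) are sequential, a sweep is a block triangular solve and can be organized into matrix products.

**Proposition 2 (Matrix multiplication time).** *Suppose $\sigma_y,\sigma_g>0$, and let $\bar\chi=1+\max\{\kappa(0)/\sigma_y^2,\ \eta(0)/\sigma_g^2\}$. Suppose matrices of order $m$ can be multiplied in $O(m^\omega)$ operations, where $2<\omega\le3$. Then one direction per gradient with certified error at most $\varepsilon\in(0,\frac12]$, and the associated posterior, can be computed with probability at least $1-p$ in*

$$
O\big((d+m)\,m^{\omega-1}\sqrt{\bar\chi}\,\log(m\bar\chi/(\varepsilon p))\big)
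$$

*operations.*

At fixed noise, this is within a logarithmic factor of the cost of forming and inverting the function-only covariance matrix with the same multiplication algorithm. The proof is in Appendix A.5.

## 5 Conclusions

Two directions per gradient suffice for any prescribed KL error on any conditioning set. With noisy gradients, and in two noise-free regimes, they can be found and certified at nearly LITE's cost. With noisy observations, LITE's closed-form directions are already accurate on uniform designs when $m\log n\ll d$, but their worst-case error is unbounded.

The results are theoretical, and we have not measured running times or analyzed rounding errors. For exact gradients at nearly coincident inputs, $\chi$ can be large enough that a direct solve is cheaper. The constant in Theorem 2 is not explicit, and we do not claim that the rate in Corollary 1(a) is sharp.

## Appendix A. Proofs for Section 4

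### A.1 Proof of Theorem 1

**Lemma 1.** *We have $\lambda\mathbf I\preceq\mathbf A\preceq mL\mathbf I$ and $V^y\le m\chi V^F$. For every $\mathbf h$, with $\mathbf r=\mathbf b-\mathbf A\mathbf h$,*

$$
\frac{\|\mathbf r\|^2}{mL}\le Q(\mathbf h)-V^F\le\frac{\|\mathbf r\|^2}{\lambda}. \tag{8}
$$

*Proof.* Conditioning decreases covariance, so (5) gives $\mathbf A\succeq\lambda\mathbf I$. The triangle inequality in $L^2$ gives

$$
\mathbf h^\top\mathbf A\mathbf h\le\operatorname{Var}(\mathbf h^\top\mathbf g_c)\le L\Big(\sum_j\|\mathbf h_j\|\Big)^2\le mL\|\mathbf h\|^2 .
$$

Since $Q(\mathbf h)-V^F=\mathbf r^\top\mathbf A^{-1}\mathbf r$, (8) follows.

Next, (5) implies $\mathbf A-\mathbf b\mathbf b^\top/V^y\succeq\lambda\mathbf I\succeq\mathbf A/(m\chi)$. Let $D=V^y-V^F=\mathbf b^\top\mathbf h^*$. Evaluating these quadratic forms at $\mathbf h^*$ gives $D-D^2/V^y\ge D/(m\chi)$. If $D>0$, division by $D$ yields $V^F/V^y\ge1/(m\chi)$. If $D=0$, the claim is immediate. ∎

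The next lemma is the standard convergence bound for accelerated coordinate descent.

**Lemma 2.** *Started from any $\mathbf h=\mathbf z=\mathbf h^0$, the iterate after $T$ sweeps satisfies*

$$
\mathbb E[Q(\mathbf h)-V^F]\le2e^{-T/\sqrt\chi}\,\big(Q(\mathbf h^0)-V^F\big).
$$

*Proof.* Let $F=(Q-V^F)/2$ and $\Phi=F(\mathbf h)+\frac\lambda2\|\mathbf z-\mathbf h^*\|^2$. Condition on the state before a step, and mark updated quantities by $+$. Put $\mathbf p=\nabla F(\mathbf s)=\mathbf A\mathbf s-\mathbf b$ and $\mathbf t=(1-\theta)\mathbf z+\theta\mathbf s$.

Since $\mathbf A_{jj}\preceq L\mathbf I$,

$$
\mathbb EF(\mathbf h^+)\le F(\mathbf s)-\frac{\|\mathbf p\|^2}{2mL}.
$$

Since $\theta^2=\lambda/(m^2L)$,

$$
\frac\lambda2\mathbb E\|\mathbf z^+-\mathbf h^*\|^2=\frac\lambda2\|\mathbf t-\mathbf h^*\|^2-\theta\,\mathbf p^\top(\mathbf t-\mathbf h^*)+\frac{\|\mathbf p\|^2}{2mL}.
$$

Convexity of the squared norm gives

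$$
\|\mathbf t-\mathbf h^*\|^2\le(1-\theta)\|\mathbf z-\mathbf h^*\|^2+\theta\|\mathbf s-\mathbf h^*\|^2 .
$$

Finally, $\theta(\mathbf z-\mathbf s)=\mathbf s-\mathbf h$ and $F$ is $\lambda$-strongly convex, so

$$
\begin{aligned}
-\theta\,\mathbf p^\top(\mathbf t-\mathbf h^*)&=(1-\theta)\mathbf p^\top(\mathbf h-\mathbf s)+\theta\,\mathbf p^\top(\mathbf h^*-\mathbf s)\\
&\le(1-\theta)\big(F(\mathbf h)-F(\mathbf s)\big)-\theta F(\mathbf s)-\frac{\theta\lambda}2\|\mathbf s-\mathbf h^*\|^2 .
\end{aligned}
$$

Together, these four displays give $\mathbb E\Phi^+\le(1-\theta)\Phi$. Initially $\Phi\le2F(\mathbf h^0)$, and $(1-\theta)^{mT}\le e^{-T/\sqrt\chi}$. ∎

**Step 1: the error bound.** By (4), the retained directions have posterior variance at most $\min\{V^L,Q(\mathbf h)\}$. Hence $\mathcal E_T\le\mathcal E_L$. Lemma 2 and Jensen's inequality give

$$
\mathbb E\,\mathcal E_T\le\frac12\log\Big(1+2e^{-T/\sqrt\chi}\big(V^L/V^F-1\big)\Big).
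$$

By (1), this is the first inequality in (2). The second follows from $V^L\le V^y\le m\chi V^F$ and $\log(1+x)\le x$.

**Step 2: the certificate.** If (7) holds, then (8) gives $(1-\varepsilon)Q(\mathbf h)\le V^F\le Q(\mathbf h)$. Therefore

$$
0\le\frac12\log\frac{Q(\mathbf h)}{V^F}\le-\frac12\log(1-\varepsilon)\le\varepsilon,
$$

which proves both accuracy claims in (b).

If (7) fails, then (8) gives $Q(\mathbf h)-V^F>\varepsilon V^F/(m\chi)$. By Markov's inequality and the two lemmas, this event has probability at most $2m^2\chi^2\varepsilon^{-1}e^{-T/\sqrt\chi}$ after a fixed number $T$ of sweeps. This proves the bound on the stopping time.

**Step 3: removing $d$.** Let $U$ be a subspace of dimension $\min\{d,m\}$ that contains every $\mathbf x_j-\mathbf x_0$. A thin QR factorization gives an orthonormal basis of $U$, and the coordinates of the input differences and projected gradients, in $O(dm^2)$ time. We have

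$$
\mathbf A_{jk}=\mathbf G_{jk}-\mathbf B_j\mathbf K^{-1}\mathbf B_k^\top .
$$

By (3), this matrix maps $U$ into $U$. The blocks of $\mathbf b$ and $\mathbf h^L$ lie in $U$, so the blocks of all iterates do too. We may thus work with vectors of length at most $m$. Computing $\mathbf K^{-1}$, $\mathbf b$, $V^y$, $\mathbf h^L$ and the scalar kernel values then takes $O(m^3)$ time.

**Step 4: the cost of a sweep.** Define the linear map $\pi(\mathbf h)=\mathbf K^{-1}\sum_k\mathbf B_k^\top\mathbf h_k\in\mathbb R^m$. We compute $\pi(\mathbf h^L)$ once in $O(m^3)$ time and then maintain $\pi(\mathbf h)$ and $\pi(\mathbf z)$. Linearity gives $\pi(\mathbf s)$, and

$$
(\mathbf A\mathbf s)_j=\sum_k\mathbf G_{jk}\mathbf s_k-\mathbf B_j\pi(\mathbf s).
$$

Each $\mathbf G_{jk}$ is a multiple of the identity plus a matrix of rank at most one. The matrix $\mathbf B_j$ has at most $m^2$ entries and is generated when needed. The displayed block therefore costs $O(m^2)$. Updating $\pi(\mathbf h)$ and $\pi(\mathbf z)$ requires only $\mathbf K^{-1}\mathbf B_j^\top\boldsymbol\gamma$, which also costs $O(m^2)$, as do the vector operations in (6). Hence a sweep costs $O(m^3)$.

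The test (7) needs the $m$ blocks of $\mathbf A\mathbf h$, again at cost $O(m^3)$. After redundant directions are removed, the reduced covariance matrix has order at most $3m$. Each entry costs $O(m)$ by (3), and the factorization costs $O(m^3)$. Apart from the data and the basis of $U$, only $O(m^2)$ numbers are stored. ∎

For general diagonal gradient noise, omit Step 3. The lemmas and Steps 1 and 2 are unchanged, and Step 4 gives $O(dm+m^2)$ operations per step.

### A.2 Proof of Proposition 1

The gradient noise is independent of $(f,\mathbf y_c,y_0)$, so it adds $\sigma_g^2\mathbf I$ to the matrix in (5). This proves (a).

For (b) and (c), we use two facts. First, a Gaussian conditional variance is a minimum over linear predictors. So $\lambda=\sigma_g^2+\lambda'$ is valid if

$$
\operatorname{Var}\Big(\sum_{j=0}^m\big[\alpha_jf(\mathbf x_j)+\mathbf h_j^\top\nabla f(\mathbf x_j)\big]\Big)\ge\lambda'\sum_{j=0}^m\|\mathbf h_j\|^2 \tag{9}
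$$

for all coefficients. The left side is linear in the kernel. Second, consider a symmetric block matrix whose diagonal blocks are at least $c_1\mathbf I$. If the norms of the off-diagonal blocks sum to at most $c_1/2$ in each row, then the matrix is at least $(c_1/2)\mathbf I$.

**Part (b).** Let $f_t$ have kernel $e^{-tr/2}$. Put $\mathbf v=\sqrt t(\mathbf x_j-\mathbf x_k)$ and $s=\|\mathbf v\|^2$. The cross-covariance of $(f_t,\nabla f_t/\sqrt t)$ at $\mathbf x_j$ and $\mathbf x_k$ is

$$
e^{-s/2}\begin{pmatrix}1&\mathbf v^\top\\-\mathbf v&\mathbf I-\mathbf v\mathbf v^\top\end{pmatrix}.
$$

This is the identity for $j=k$. Its norm is at most $e^{-s/2}(1+\sqrt s+s)\le6e^{-s/4}$.

For $t\ge t_0=4\log(12m)/q^2$, each off-diagonal block therefore has norm at most $1/(2m)$, so (9) holds for $f_t$ with $\lambda'=t/2$. Integrating over $t$ gives (9) for $f$ with $\lambda'=\frac12\int_{[t_0,\infty)}t\,\mu(dt)$.

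For the Matérn kernel with the usual argument $\sqrt{2\nu r}$, the measure $\mu/\kappa(0)$ is the law of $\nu/G$ with $G\sim\mathrm{Gamma}(\nu,1)$. In particular, $\eta(0)=\kappa(0)\nu/(\nu-1)$. With $x=\min\{1,\nu/t_0\}$,

$$
\lambda'\ge\frac{\kappa(0)\nu}{2\Gamma(\nu)}\int_0^xg^{\nu-2}e^{-g}\,dg\ge\frac{\eta(0)\,x^{\nu-1}}{2e\,\Gamma(\nu)}.
$$

The claim follows because $L/(\sigma_g^2+\lambda')\le\max\{1,\eta(0)/\lambda'\}$.

**Part (c).** Constants here depend only on $\kappa$, $R$ and $N$, and we take $\delta_0\le1$. Put $l=N+3$, and let $P$ be a centered GP with kernel $(\mathbf x^\top\mathbf x')^l+(\mathbf x^\top\mathbf x')^{l+1}$. At a point $\mathbf x$, the pair $(P,\mathbf x^\top\nabla P)$ has covariance

$$
\sum_{i=l}^{l+1}\|\mathbf x\|^{2i}\begin{pmatrix}1&i\\i&i^2\end{pmatrix},
$$

which is positive definite. The derivatives orthogonal to $\mathbf x$ are uncorrelated with this pair and have covariance at least $l\|\mathbf x\|^{2l-2}\mathbf I$. Thus $(P,\nabla P)$ has covariance at least $c_1\mathbf I$ at each input, for a constant $c_1>0$.

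Differentiating the kernel once in each argument lowers the power of $\mathbf x^\top\mathbf x'$ by at most two. Each off-diagonal block therefore has norm at most $C\delta^{l-2}$, and each row sum is at most $Cm\delta^{N+1}\le C\delta$. For small $\delta_0$, the joint covariance of $(P,\nabla P)$ over all inputs is at least $(c_1/2)\mathbf I$.

Choose a compact interval $I\subset(0,\infty)$ with $\mu(I)>0$. We have

$$
e^{-t\|\mathbf x-\mathbf x'\|^2/2}=e^{-t\|\mathbf x\|^2/2}e^{-t\|\mathbf x'\|^2/2}\sum_{i\ge0}\frac{t^i}{i!}(\mathbf x^\top\mathbf x')^i .
$$

For $t\in I$, this kernel dominates, in the positive semidefinite order, a fixed positive multiple of the kernel of $e^{-t\|\mathbf x\|^2/2}P(\mathbf x)$. The value and gradient of the latter process are $e^{-t\|\mathbf x\|^2/2}(P,\nabla P-t\mathbf xP)$. This is a linear image of $(P,\nabla P)$ whose inverse is uniformly bounded for $t\in I$ and $\|\mathbf x\|^2\le R$. Hence (9) holds for $f_t$ with a positive constant uniform over $I$. Integration over $I$ gives $\lambda_0$. ∎

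### A.3 Proofs of Theorem 2 and Corollary 1

Place the target at the origin. Below, $C$ depends only on $\kappa,a,b,\sigma_y,\sigma_g$. Since $V^F\ge\sigma_y^2$, we always have $\mathcal E_L\le\frac12\log(1+\kappa(0)/\sigma_y^2)$. We may therefore assume $\delta\le a/4$. All squared distances between distinct inputs then lie in a fixed compact subinterval of $(0,\infty)$. On that interval $\kappa,\kappa',\kappa''$ are bounded and Lipschitz, and $\kappa$ and $\eta$ are positive.

Let $\boldsymbol\Sigma$ be the covariance of $(\mathbf y_c,\mathbf g_c)$, and let $\mathbf k$ be its covariance with $y_0$. With $\sigma^2=\min\{\sigma_y^2,\sigma_g^2\}$, the argument of Lemma 1 gives $\sigma^2\mathbf I\preceq\boldsymbol\Sigma\preceq Cm\mathbf I$. Let $J(\boldsymbol\phi)$ be the mean squared error of the linear predictor with weights $\boldsymbol\phi$, and let $\boldsymbol\phi^*$ be its minimizer. Then

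$$
J(\boldsymbol\phi)-V^F=\|\boldsymbol\phi-\boldsymbol\phi^*\|_{\boldsymbol\Sigma}^2\le\sigma^{-2}\|\mathbf k-\boldsymbol\Sigma\boldsymbol\phi\|^2 . \tag{10}
$$

We construct weights available to LITE that make the left side small.

**Step 1: the symmetric weights are of order $1/m$.** Consider the reference inputs $\mathbf x_j^\circ=\sqrt a\,\mathbf e_j+\sqrt b\,\mathbf e_0\in\mathbb R^{m+1}$, with mean $\bar{\mathbf x}^\circ$. They are linearly independent, with Gram matrix $\mathbf H^\circ=a\mathbf I+b\mathbf 1\mathbf 1^\top$. Their optimal weights are unique. These weights are therefore invariant under permutations of the inputs and under the reflection that fixes their span. So the weights of $y_j$ and $\mathbf g_j$ have the form

$$
\frac\alpha m,\qquad\frac{\beta_1\mathbf x_j^\circ+\beta_2\bar{\mathbf x}^\circ}m . \tag{11}
$$

The optimal predictor has variance at most $\operatorname{Var}(y_0)$, so its weights have squared norm at most $\operatorname{Var}(y_0)/\sigma^2$. Written out, this says

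$$
\alpha^2+a\Big(1-\frac1m\Big)\beta_1^2+\Big(b+\frac am\Big)(\beta_1+\beta_2)^2\le Cm .
$$

Thus $\alpha,\beta_1,\beta_2=O(\sqrt m)$.

On weights of the form (11), $J$ is a strictly convex quadratic in $(\alpha,\beta_1,\beta_2)$. Its coefficients are polynomials in $1/m$. Indeed, the sums defining it consist of $m$ equal diagonal terms and $m(m-1)$ equal off-diagonal terms, and all inner products involving $\bar{\mathbf x}^\circ$ equal $b+a/m$. By Cramer's rule, $\alpha,\beta_1,\beta_2$ are rational functions of $m$, finite at every integer $m\ge2$. A rational function that is $O(\sqrt m)$ along the integers is bounded at infinity. Hence $|\alpha|+|\beta_1|+|\beta_2|\le C$.

**Step 2: transfer to the actual inputs.** Let $\bar{\mathbf x}$ be the mean of the conditioning inputs. Let $\tilde{\boldsymbol\phi}$ have value weights $\alpha/m$ and gradient weights $\tilde{\mathbf h}_j=(\beta_1\mathbf x_j+\beta_2\bar{\mathbf x})/m$. The components of $\mathbf k-\boldsymbol\Sigma\tilde{\boldsymbol\phi}$ belonging to $y_j$ and $\mathbf g_j$ are

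$$
\begin{aligned}
\rho_j&=\kappa(H_{jj})-\sum_k\Big[\frac\alpha mK_{jk}+\eta_{jk}(\mathbf x_j-\mathbf x_k)^\top\tilde{\mathbf h}_k\Big],\\
\mathbf r_j&=-\eta(H_{jj})\mathbf x_j-\sum_k\Big[\frac\alpha m\eta_{jk}(\mathbf x_k-\mathbf x_j)+\mathbf G_{jk}\tilde{\mathbf h}_k\Big].
\end{aligned}
$$

Every summand carries a factor $1/m$. Thus $\rho_j$ is a function of $\mathbf H$ with Lipschitz constant $C$ in the entrywise maximum norm.

Substituting (3) and $\bar{\mathbf x}=m^{-1}\sum_k\mathbf x_k$ gives an expansion $\mathbf r_j=\sum_kc_{jk}(\mathbf H)\mathbf x_k$. The coefficient $c_{jj}$ has Lipschitz constant $C$. For $k\ne j$, the coefficient $c_{jk}$ has Lipschitz constant $C/m$. This is because $\mathbf x_k$ appears directly only in the $k$th summand, and elsewhere only through $\bar{\mathbf x}$, with a further factor $1/m$.

None of these functions depends on $d$. They all vanish at $\mathbf H^\circ$, since the reference residual is zero and the reference inputs are linearly independent. As $\|\mathbf x_k\|\le C$, we obtain $|\rho_j|+\|\mathbf r_j\|\le C\delta$. By (10),

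$$
\|\tilde{\boldsymbol\phi}-\boldsymbol\phi^*\|_{\boldsymbol\Sigma}^2\le Cm\delta^2 . \tag{12}
$$

**Step 3: LITE's second direction.** At the reference inputs, the function-only weights are $\mathbf w^\circ=(\psi/m)\mathbf 1$, where

$$
\psi=\frac{m\,\kappa(a+b)}{\kappa(0)+\sigma_y^2+(m-1)\kappa(2a)}
$$

lies between two positive constants. At the actual inputs, each entry of $\mathbf K(\mathbf w-\mathbf w^\circ)=\operatorname{Cov}(\mathbf y_c,y_0)-\mathbf K\mathbf w^\circ$ has absolute value at most $C\delta$. Since $\mathbf K\succeq\sigma_y^2\mathbf I$, it follows that

$$
\operatorname{Var}\big((\mathbf w-\mathbf w^\circ)^\top\mathbf y_c\big)\le Cm\delta^2 .
$$

The Cauchy–Schwarz inequality and $\operatorname{Var}(\mathbf g_j)=L\mathbf I$ then give $\|\mathbf B_j(\mathbf w-\mathbf w^\circ)\|\le C\sqrt m\,\delta$. Also,

$$
\mathbf B_j\mathbf w^\circ=\frac\psi m\sum_{k\ne j}\eta_{jk}(\mathbf x_k-\mathbf x_j)
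$$

is within $C\delta$ of $\psi\,\eta(2a)(\bar{\mathbf x}-\mathbf x_j)$. Therefore

$$
\Big\|\frac{\mathbf v_j}{\psi\,\eta(2a)}-(\bar{\mathbf x}-\mathbf x_j)\Big\|\le C\sqrt m\,\delta . \tag{13}
$$

**Step 4: a predictor available to LITE.** The direction $\mathbf u_j$ is a nonzero multiple of $\mathbf x_j$. Hence LITE can use the weights $\boldsymbol\phi$ with value weights $\alpha/m$ and gradient weights

$$
\mathbf h_j=\frac1m\Big[(\beta_1+\beta_2)\mathbf x_j+\frac{\beta_2\mathbf v_j}{\psi\,\eta(2a)}\Big].
$$

By (13), $\|\mathbf h_j-\tilde{\mathbf h}_j\|\le C\delta/\sqrt m$. Thus $\|\boldsymbol\phi-\tilde{\boldsymbol\phi}\|^2\le C\delta^2$ and $\|\boldsymbol\phi-\tilde{\boldsymbol\phi}\|^2_{\boldsymbol\Sigma}\le Cm\delta^2$. With (12), this gives $V^L-V^F\le J(\boldsymbol\phi)-V^F\le Cm\delta^2$. Theorem 2 follows from $\mathcal E_L\le(V^L-V^F)/(2\sigma_y^2)$. ∎

**Step 5: proof of Corollary 1.** Now place the origin at the center of the cube, and let $a=1/(12\ell^2)$. In scaled coordinates, $\ell^2\mathbf x_j^\top\mathbf x_k$ is an average of $d$ independent variables in $[-\frac14,\frac14]$. By Hoeffding's inequality and a union bound, with probability at least $1-p$,

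$$
\big|\mathbf x_j^\top\mathbf x_k-a1\{j=k\}\big|\le\delta:=\ell^{-2}\sqrt{\frac{\log(2n^2/p)}{8d}}\qquad\text{for all }j,k .
$$

On this event, every target-centered Gram matrix is within $4\delta$ of $a\mathbf I+a\mathbf 1\mathbf 1^\top$ in each entry. Theorem 2 gives (a).

If $d/\log(n/p)$ exceeds a large enough constant, then $\delta\le\min\{\delta_0,a/2\}$ and $(d/\log(n/p))^N\le\delta^{-(2N+1)}$. Proposition 1(c), with $2N+1$ in place of $N$, gives (b). ∎

### A.4 Proof of Theorem 3

**Step 1: the configuration.** Fix $m$. For small $\tau>0$, take

$$
\mathbf x_1=\dots=\mathbf x_{m-2}=\mathbf 0,\quad\mathbf x_{m-1}=\tau\mathbf e_3,\quad\mathbf x_m=\mathbf e_1+\mathbf e_2,\quad\mathbf x_0=\tau\mathbf e_3+\tau^2\mathbf e_1,\quad\sigma_y=\tau^3 .
$$

Let $\bar y$ be the mean of $y_1,\dots,y_{m-2}$. Their deviations from $\bar y$ are independent of $f$, $\bar y$ and all other observations. So conditioning on $\mathbf y_c$ amounts to conditioning on

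$$
Y_\tau=\big(\bar y,\ (y_{m-1}-\bar y)/\tau,\ y_m\big).
$$

Let $X_\tau=(y_0-y_{m-1})/\tau^2$. Every posterior variance of $y_0$ considered here is $\tau^4$ times that of $X_\tau$. The gradient of $f$ is mean-square continuous, so as $\tau\to0$,

$$
X_\tau\to X=\partial_1f(\mathbf 0),\qquad Y_\tau\to Y=\big(f(\mathbf 0),\partial_3f(\mathbf 0),f(\mathbf x_m)\big)\qquad\text{in }L^2 .
$$

The vector $(f(\mathbf 0),\nabla f(\mathbf 0),f(\mathbf x_m))$ is nondegenerate. To see this, note that for each mixture component the first $d+1$ entries are independent with positive variances. Given them, the last entry has variance $1-e^{-2t}(1+2t)>0$.

**Step 2: the retained plane.** For $j\le m-2$, the vector $\mathbf u_j$ is a positive multiple of $\mathbf e_3+\tau\mathbf e_1$. Also,

$$
\frac{\mathbf u_j-\mathbf v_j}{\tau^2}=\operatorname{Cov}(\mathbf g_j,X_\tau\mid Y_\tau)\ \longrightarrow\ \mathbf n=\eta(0)\mathbf e_1-\frac{\eta(2)^2}{\operatorname{Var}(f(\mathbf x_m)\mid f(\mathbf 0))}(\mathbf e_1+\mathbf e_2).
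$$

Here we used that $\nabla f(\mathbf 0)$ is independent of $f(\mathbf 0)$, and that $\partial_3f(\mathbf 0)$ is independent of $(X,f(\mathbf 0),f(\mathbf x_m))$. Thus LITE's plane at the origin has a basis converging to $(\mathbf e_3,\mathbf n)$. The second coordinate of $\mathbf n$ is nonzero, so the limiting plane does not contain $\mathbf e_1$.

**Step 3: the two variances.** Give LITE the full vectors $\mathbf g_{m-1}$ and $\mathbf g_m$ in addition, and call the resulting variance $V'\le V^L$. In the basis of Step 2, the conditioning variables converge in $L^2$. Their limit is nondegenerate, because $Y$ is nondegenerate and the gradient entries carry independent noise. The conditional variance of $X_\tau$ therefore converges.

In the limit, revealing $\mathbf n^\top\nabla f(\mathbf 0)$ without noise can only lower the variance. It also makes the retained entries of $\mathbf g_1,\dots,\mathbf g_{m-2}$ redundant. Hence

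$$
\lim_{\tau\to0}\frac{V'}{\tau^4}\ge c_0:=\operatorname{Var}\big(X\mid Y,\ \mathbf n^\top\nabla f(\mathbf 0),\ \nabla f(\mathbf 0)+\boldsymbol\epsilon^g_{m-1},\ \mathbf g_m\big).
$$

The number $c_0$ does not depend on $m$. It is positive: an exact linear predictor could put no weight on the noisy entries, and by Steps 1 and 2, $X$ is not in the span of $Y$ and $\mathbf n^\top\nabla f(\mathbf 0)$.

With full gradients, we can predict $X_\tau$ by the average first coordinate of $\mathbf g_1,\dots,\mathbf g_{m-2}$. This gives $\limsup_{\tau\to0}V^F/\tau^4\le\sigma_g^2/(m-2)$. For small enough $\tau$,

$$
\mathcal E_L\ge\frac12\log\frac{V'}{V^F}>\frac12\log\frac{c_0(m-2)}{2\sigma_g^2}.
$$

At such a fixed $\tau$, both noise levels are positive and $\mathbf u_j,\mathbf v_j$ are linearly independent for $j\le m-2$. So $V'$ and $V^F$ are continuous in the inputs. A small perturbation makes the inputs distinct and preserves the strict inequality. Since $m-2\ge m/3$, the theorem follows. ∎

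### A.5 Proof of Proposition 2

**Step 1: joint blocks.** Let $\mathbf o_j\in\mathbb R^{d+1}$ be $(y_j,\mathbf g_j)$ with every coordinate scaled to unit variance. Then $\operatorname{Var}(\mathbf o_j)=\mathbf I$, and the noise gives $\operatorname{Var}(\mathbf o_c\mid y_0)\succeq\bar\chi^{-1}\mathbf I$.

Lemmas 1 and 2 and Step 2 of Appendix A.1 use only bounds of this kind. They therefore apply with $\mathbf o_c$ in place of $\mathbf g_c$ and no preliminary conditioning. Now $\mathbf A=\operatorname{Var}(\mathbf o_c)$, $\mathbf b=\operatorname{Cov}(\mathbf o_c,y_0)$, $L=1$ and $\lambda=1/\bar\chi$.

Starting from zero, the stopping rule is met within $O(\sqrt{\bar\chi}\log(m\bar\chi/(\varepsilon p)))$ sweeps with probability at least $1-p$. Retain the gradient part of each block of the final iterate. The certified predictor is a function of $\mathbf y_c$ and these directional derivatives, so the error is at most $\varepsilon$.

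**Step 2: weighted block products.** All pairwise distances can be computed in $O((d+m)m^{\omega-1})$ operations. Take two index lists $(i_k)$ and $(j_l)$ of length at most $t\le m$, arbitrary scalars $c_{kl}$, and vectors $\boldsymbol\gamma_l=(\alpha_l,\boldsymbol\beta_l)\in\mathbb R^{d+1}$. We claim that the vectors

$$
\sum_lc_{kl}\mathbf A_{i_kj_l}\boldsymbol\gamma_l \tag{14}
$$

can be computed for all $k$ in $O((d+m)t^{\omega-1})$ operations.

One product of a $t\times d$ and a $d\times t$ matrix, together with $O(td+t^2)$ further operations, gives all the numbers $(\mathbf x_{i_k}-\mathbf x_{j_l})^\top\boldsymbol\beta_l$. By (3), the value part of each summand then costs $O(1)$. The gradient part is a combination of $\boldsymbol\beta_l$, $\mathbf x_{j_l}$ and $\mathbf x_{i_k}$ whose coefficients also cost $O(1)$. Summing over $l$ takes two products of $t\times t$ and $t\times d$ matrices, plus row sums. Each product costs $O(\lceil d/t\rceil t^\omega)$, which proves the claim. With $t=m$, the claim covers multiplication by $\mathbf A$, and hence the stopping test.

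**Step 3: a sweep as a triangular solve.** Draw the indices $j_1,\dots,j_m$ of a sweep in advance, and let $(\mathbf h,\mathbf z)$ be the state at its start. Each step (6) applies a fixed $2\times2$ scalar matrix to the state and adds fixed multiples of $\mathbf E_j\boldsymbol\gamma$. There are therefore scalars $a_k,a_k',c_k$, computable in $O(m)$ operations, such that the block computed at step $k$ is

$$
\boldsymbol\gamma_k=\big(a_k\mathbf A\mathbf h+a_k'\mathbf A\mathbf z-\mathbf b\big)_{j_k}+\sum_{l<k}c_{k-l}\mathbf A_{j_kj_l}\boldsymbol\gamma_l .
$$

Compute the first term for all $k$. Then solve the first half of this system recursively, add its contribution to the second half by (14), and solve the second half recursively. The work on a range of length $t$ satisfies

$$
W(t)\le W(\lfloor t/2\rfloor)+W(\lceil t/2\rceil)+O\big((d+m)t^{\omega-1}\big),\qquad W(1)=O(d).
$$

Since $\omega>2$, we get $W(m)=O((d+m)m^{\omega-1})$. The state at the end of the sweep is a known linear combination of $\mathbf h$, $\mathbf z$ and the vectors $\mathbf E_{j_l}\boldsymbol\gamma_l$, so it costs $O(dm)$ to form.

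**Step 4: the posterior.** Discard any zero directions. The reduced covariance matrix is then positive definite and has order at most $2m$. By (3), it is assembled from the inner products among the inputs and the directions, in $O((d+m)m^{\omega-1})$ operations. Recursive inversion by Schur complements takes $O(m^\omega)$ operations (Strassen, 1969). ∎
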